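# A SHORT PROOF FOR SEPARABLE CONVEX RESOURCE ALLOCATION WITH L1-DISTANCE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the allocation of $N$ discrete units to $n$ activities at minimum separable convex cost, within $L_1$-distance $K$ of a given allocation of $N$ units. Minamikawa and Shioura showed that this is a submodular resource allocation problem, and derived time bounds for a greedy algorithm and a scaling algorithm. We give a short proof of both results. With $k=\min(N,\lfloor K/2\rfloor)$, the distance constraint says that $N-k$ units stay in place and the other $k$ are free. Accordingly, the submodular function is a sum of two truncated linear functions, and one convexity inequality reduces the problem to two successive simple resource allocation problems. If the cost functions can be evaluated in constant time, the reduction also gives the running time $\mathrm{O}(n\max\{1,\log(k/n)\})$.

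**Keywords:** Discrete optimization, resource allocation problem, separable convex function, polymatroid constraint

## 1. Introduction

In a resource allocation problem, a fixed amount of a resource is divided among several activities so that the total cost is as small as possible. Its basic form, the *simple resource allocation problem*, is to minimize

$$f(x)=\sum_{i=1}^n f_i(x_i)$$

over the vectors $x\in\mathbb Z_+^n$ whose components sum to $N$. Here $n$ and $N$ are positive integers and each $f_i:\mathbb R\to\mathbb R$ is convex. In all time bounds, we assume that each $f_i$ can be evaluated in constant time, and we read every logarithm as being at least $1$.

The simple problem is solved by the greedy algorithm of Gross [6], and in polynomial time by the algorithm of Frederickson and Johnson [4]. Adding a polymatroid constraint gives the *submodular resource allocation problem*, for which a greedy algorithm [3] and a scaling algorithm [7, 12] are available. See [9] for a general account.

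This paper concerns the following problem, where $K\in\mathbb Z_+$ and $y\in\mathbb Z_+^n$ satisfies $\sum_{i=1}^n y_i=N$:

$$\begin{array}{lll}\text{(L1SRA)}&\text{Minimize}& f(x)\\ &\text{subject to}& \sum_{i=1}^n x_i=N,\quad \|x-y\|_1\le K,\quad x\in\mathbb Z_+^n.\end{array}$$

The distance constraint limits the change from an existing allocation $y$, as in the re-allocation of docks in a bike sharing system [5].

Minamikawa and Shioura [10] proved that L1SRA is a submodular resource allocation problem. They then obtained the bounds $\mathrm O(\min(N,K)\log n)$ for the greedy algorithm and $\mathrm O(n\log n\log(\min(N,K)/n))$ for the scaling algorithm, apart from $\mathrm O(n)$ time for initialization. Their proof checks submodularity by cases and identifies the feasible region by two inclusions. The time bounds further require a lower bound on an optimal solution, which is established by a minimal counterexample, a counting argument and an exchange step.

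Related results are known in other fields. After normalization, the submodular function of [10] is the capacity of a total variation neighborhood in robust statistics and imprecise probability [8, 11]. The identities in Lemma 3.1 below are the classical formulas for the total variation distance. Agrawal et al. [1] prove submodularity of functions of this type by composing a linear function with a concave function that jumps at zero; this gives the function of [10] when all $y_i$ are positive.

On the algorithmic side, Shioura [13] treats M-convex objective functions, replacing the distance constraint with linear constraints determined by a nearest unconstrained minimizer. Closest to our argument is an observation of Chassein et al. [2, Section 2.1.1] on 0–1 variables with linear costs. To reselect $p$ items with at most $k$ changes, one takes the $p-k$ cheapest old items and then the $k$ cheapest remaining items. Theorem 3.2 below is the separable convex counterpart of this rule.

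Our aim is to derive the reformulation and the time bounds of [10] from one splitting of the resource, into $N-k$ units that stay and $k$ units that are free. For the reformulation, whose known proofs are already elementary, the splitting replaces the case analysis with a single identity. The larger saving is in the algorithmic part, where one direct comparison replaces the minimal counterexample, the counting and the exchange step. That comparison uses no polymatroid theory, and it improves the polynomial time bound of [10] by a factor of $\log n$.

## 2. Review of Resource Allocation Problems

Let $E=\{1,\dots,n\}$. We write $x(S)=\sum_{i\in S}x_i$ for $S\subseteq E$, and $x\wedge y$ for the componentwise minimum of $x$ and $y$. A function $\rho:2^E\to\mathbb Z$ is *submodular* if

$$\rho(S)+\rho(T)\ge\rho(S\cup T)+\rho(S\cap T)\qquad(S,T\subseteq E).$$

Suppose in addition that $\rho$ is monotone nondecreasing, $\rho(\emptyset)=0$ and $\rho(E)=N$. Then the system $x(S)\le\rho(S)$ $(S\subseteq E)$ is called a *polymatroid constraint*. The *submodular resource allocation problem* is to minimize $f$ over

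$$R_\rho=\{x\in\mathbb Z_+^n\mid x(E)=N,\ \ x(S)\le\rho(S)\ (S\subseteq E)\}.$$

We use convexity only in the following form. If $g:\mathbb R\to\mathbb R$ is convex and $t$ lies between $p$ and $q$, then

$$g(t)+g(p+q-t)\le g(p)+g(q).\tag{2.1}$$

Indeed, $t=\lambda p+(1-\lambda)q$ and $p+q-t=(1-\lambda)p+\lambda q$ for some $\lambda\in[0,1]$, and we add the two convexity inequalities.

A standard consequence is that the *truncated linear function* $S\mapsto\min(w(S),c)$, with $w\in\mathbb Z_+^n$ and $c\in\mathbb Z_+$, is submodular. To see this, apply (2.1) to $g(t)=-\min(t,c)$ with $p=w(S\cap T)$, $q=w(S\cup T)$ and $t=w(S)$. This function is also monotone nondecreasing and vanishes at $\emptyset$.

We next recall the algorithms. The greedy algorithm [3] starts at the zero vector and repeatedly picks an index $j$ with the least value of $f_j(x_j+1)-f_j(x_j)$. It raises $x_j$ by one if the polymatroid constraint permits, and discards $j$ otherwise, until $x(E)=N$. The scaling algorithm [7, 12] uses larger steps, halved from phase to phase. To run either algorithm with *initial solution* $b$ is to apply it, in the variables $x-b$, to the problem restricted to $x\ge b$.

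Both algorithms access the constraint only through the largest permitted increase of one variable. Suppose that this number is available in constant time. Then the scaling algorithm takes $\mathrm O(n\log n\log(N/n))$ time. The greedy algorithm takes $\mathrm O(n)$ time to build a heap and $\mathrm O(\log n)$ time for each increase or discard.

For the simple problem, the following bounds are known.

**Theorem 2.1** ([4, 6, 7, 12]; see also [9]). *Let $M\in\mathbb Z_+$, and consider a feasible problem of minimizing a separable convex function over $\{v\in\mathbb Z_+^n\mid v(E)=M\}$, with or without upper bounds on the individual variables. It is solved in $\mathrm O(n+M\log n)$ time by the greedy algorithm, in $\mathrm O(n\log n\log(M/n))$ time by the scaling algorithm, and in $\mathrm O(n\log(M/n))$ time by the algorithm of Frederickson and Johnson.*

## 3. Structure of L1SRA and Its Algorithms

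Let $R$ be the feasible region of L1SRA, and put

$$k=\min(N,\lfloor K/2\rfloor).$$

### 3.1. Reformulation as a submodular resource allocation problem

As in [10], define

$$\rho(S)=\begin{cases}0&(\text{if }S=\emptyset),\\ \min(N,\ y(S)+k)&(\text{otherwise}).\end{cases}\tag{3.1}$$

Note that $\rho(E)=N$. In [10], $\lfloor K/2\rfloor$ appears in place of $k$, which gives the same function.

We first express the distance constraint through $(x\wedge y)(E)$, the number of units that stay in place.

**Lemma 3.1.** *For $x\in\mathbb Z_+^n$ with $x(E)=N$, we have*

$$x\in R\iff (x\wedge y)(E)\ge N-k\iff x(S)\le y(S)+k\quad(\forall S\subseteq E).$$

*Proof.* Summing the identities $|x_i-y_i|=x_i+y_i-2\min(x_i,y_i)$ and $x_i-\min(x_i,y_i)=\max(0,x_i-y_i)$ over $i\in E$ gives

$$\tfrac12\|x-y\|_1=N-(x\wedge y)(E)=\max_{S\subseteq E}\,\bigl(x(S)-y(S)\bigr).$$

This number is an integer not exceeding $N$. Hence it is at most $K/2$ if and only if it is at most $k$. □

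**Theorem 3.1.** *The function $\rho$ in (3.1) is monotone nondecreasing and submodular, and $R=R_\rho$. Thus L1SRA is the submodular resource allocation problem associated with $\rho$.*

*Proof.* For every $S\subseteq E$ we have

$$\rho(S)=\min\bigl(y(S),\,N-k\bigr)+\min\bigl(k|S|,\,k\bigr).\tag{3.2}$$

Both summands are truncated linear functions, so $\rho$ is monotone nondecreasing and submodular. For $x\in\mathbb Z^n_+$ with $x(E)=N$, the conditions $x(\emptyset)\le0$ and $x(S)\le N$ hold automatically. The polymatroid constraint is therefore the last condition in Lemma 3.1, and $R=R_\rho$. □

**Remark 3.1.** The first summand in (3.2) describes the choice of $N-k$ units of $y$ to keep. The second describes the placement of $k$ units without restriction. A free unit may return to the activity it came from, so we never need to distinguish whether the distance constraint is tight.

### 3.2. Reduction to two simple problems

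We now show that the two choices in Remark 3.1 can be optimized one after the other. The first problem is the one used in [10] to compute an initial solution:

$$(\mathrm{SRA}^-)\qquad\text{Minimize } f(u)\quad\text{subject to}\quad u(E)=N-k,\quad 0\le u\le y,\quad u\in\mathbb Z^n.$$

It is feasible because $0\le N-k\le y(E)$. Fix any optimal solution $a$. The second problem is

$$(\mathrm{SRA}^+)\qquad\text{Minimize } f(z)\quad\text{subject to}\quad z(E)=N,\quad z\ge a,\quad z\in\mathbb Z^n.$$

**Theorem 3.2.** *Every optimal solution of $\mathrm{SRA}^+$ is an optimal solution of L1SRA.*

*Proof.* A feasible solution $z$ of $\mathrm{SRA}^+$ satisfies $z\wedge y\ge a$, so $z\in R$ by Lemma 3.1. It remains to find, for each $x\in R$, a feasible solution $z$ of $\mathrm{SRA}^+$ with $f(z)\le f(x)$.

We have $x\wedge a\le x\wedge y$ and, by Lemma 3.1, $(x\wedge a)(E)\le N-k\le(x\wedge y)(E)$. Raising $x\wedge a$ toward $x\wedge y$ one unit at a time, we reach an integral vector $u$ with

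$$x\wedge a\le u\le x\wedge y,\qquad u(E)=N-k.$$

Then $u$ is feasible for $\mathrm{SRA}^-$, and $z=a+x-u$ is feasible for $\mathrm{SRA}^+$. Since $\min(x_i,a_i)\le u_i\le x_i$, each $u_i$ lies between $a_i$ and $x_i$. By (2.1) and the optimality of $a$,

$$f(u)+f(z)\le f(a)+f(x)\le f(u)+f(x).$$

Hence $f(z)\le f(x)$. □

The time bounds follow.

**Theorem 3.3.** *Suppose that each $f_i$ can be evaluated in constant time. By solving $\mathrm{SRA}^-$ and then $\mathrm{SRA}^+$, we can solve L1SRA in*

(i) *$\mathrm O(n+k\log n)$ time with the greedy algorithm,*

(ii) *$\mathrm O(n\log n\log(k/n))$ time with the scaling algorithm,*

(iii) *$\mathrm O(n\log(k/n))$ time with the algorithm of Frederickson and Johnson.*

*In* (i) *and* (ii), *the second run is the same as running the algorithm on the submodular formulation of Theorem 3.1 with initial solution $a$.*

*Proof.* Substitute $v=y-u$ in $\mathrm{SRA}^-$ and $v=z-a$ in $\mathrm{SRA}^+$. Both become problems of the form in Theorem 2.1 with $M=k$, the first with upper bounds $v\le y$. The bounds now follow from Theorems 2.1 and 3.2.

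For the last claim, let $x\ge a$ and $x(E)\le N$. Then $x(S)\le N$ and $x(S)=a(S)+(x-a)(S)\le y(S)+k$ for every $S\subseteq E$. On vectors $x\ge a$, the polymatroid constraint thus reduces to $x(E)\le N$. □

Since $k\le\min(N,K)$, parts (i) and (ii) give the bounds of [10, Theorem 3.3], with the $\mathrm O(n)$ initialization time made explicit. Part (iii) removes the factor $\log n$ from (ii).

**Remark 3.2.** The two algorithms may also be started at the zero vector, as in [10, Theorem 3.2]. Nothing above depends on this variant, but we include the argument of [10] for completeness. For $x\in\mathbb Z_+^n$, put

$$e(x)=\sum_{i\in E}\max(0,x_i-y_i)=\max_{S\subseteq E}\bigl(x(S)-y(S)\bigr).$$

By (3.1), the polymatroid constraint is equivalent to the two inequalities $x(E)\le N$ and $e(x)\le k$. The largest permitted increase of $x_j$ is therefore

$$\min\bigl(N-x(E),\ k-e(x)+\max(0,y_j-x_j)\bigr).$$

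This is available in constant time if $x(E)$ and $e(x)$ are maintained, so the scaling algorithm takes $\mathrm O(n\log n\log(N/n))$ time.

The greedy algorithm discards no index while $e(x)<k$. When $e(x)$ first equals $k$, we discard all $j$ with $x_j\ge y_j$ and rebuild the heap in $\mathrm O(n)$ time. Any index discarded later has been raised in the meantime, so the total time is $\mathrm O(n+N\log n)$. □
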